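\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\cE{\mathcal{E}}
\newcommand\cX{\mathcal{X}}
\newcommand\Var{\mathbf{Var}}
\newcommand\Gap{\mathbf{Gap}}
\newcommand\proj{\mathrm{proj}}
\newcommand\dd{\mathrm{d}}

\title{A Short Proof of the Lee--Shen Bound for Parallel Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel tempering is a standard method for sampling from multimodal distributions. Lee and Shen proved a lower bound on its spectral gap in which a bottleneck ratio $B$ is raised to the power $O(\log L)$, where $L+1$ is the number of levels. We give a short, self-contained proof that uses neither canonical paths nor a decomposition theorem. The main step is a triangle inequality, with constant $5/B$, for the mean square effect of exchanging two levels. The resulting bound is also stronger: the number of modes no longer appears, the power of $L+1$ is smaller, and the exponent of $B$ is $\lceil\log_2(L+1)\rceil$.
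\end{abstract}

\section{Introduction}
Markov chain Monte Carlo is the usual way to sample from a density whose normalizing constant is unknown. If the density has well-separated modes, a chain that makes local moves can stay in one of them for a very long time. Parallel tempering counters this by running chains at $L+1$ temperatures and letting neighboring chains exchange their states. Building on Madras and Zheng \cite{MZ}, Woodard, Schmidler and Huber \cite{WSH} gave a general lower bound on its spectral gap. With $m$ modes, their bound contains a factor $B^{m+3}$, where $B\le 1$ measures how much weight a mode can lose as the temperature rises. Lee and Shen \cite{LS} replaced this factor by $B^{O(\log L)}$, using a recursively defined family of canonical paths. More recently, Son \cite{Son} applied the bound of \cite{WSH} to multi-well Gibbs measures, and Rudzis \cite{Rudzis} proved a different bound in terms of the partition function. We know of no proof of the Lee--Shen theorem other than the original one.

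This paper gives a simpler proof. We keep the halving scheme of Lee and Shen, which writes one long exchange as three shorter ones. Instead of unrolling it into paths, we apply it to a single number $D(i,j)$, the mean square change in a function when levels $i<j$ are exchanged. The new point is the measure used to define $D(i,j)$: \emph{both} exchanged entries are drawn from the distribution at the colder level $j$. With this choice, each round of halving costs a factor $5/B$, and nothing has to be recorded about earlier rounds. The only general tool we need is the Efron--Stein inequality.

\section{Preliminaries}
Let $P$ be a Markov kernel that is reversible with respect to a probability measure $\mu$. Its Dirichlet form and spectral gap are
\[
\cE_P(f)=\langle f,(I-P)f\rangle_\mu=\frac12\iint (f(y)-f(z))^2\,\mu(\dd y)P(y,\dd z),
\qquad
\Gap(P)=\inf_{f}\frac{\cE_P(f)}{\Var_\mu(f)},
\]
where $f$ ranges over the nonconstant elements of $L_2(\mu)$. If there are none, we set $\Gap(P)=1$. We always have $\Gap(P)\le2$ and $\cE_P(f+g)\le2\cE_P(f)+2\cE_P(g)$.

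\paragraph{Parallel tempering.}
Let $L\ge1$, and let $\pi_0,\dots,\pi_L$ be probability densities on a $\sigma$-finite measure space $(\cX,\mathcal F,\lambda)$. Typically $\pi_i\propto\pi^{\beta_i}$ for a target $\pi$ and $\beta_0<\dots<\beta_L=1$, but we do not need this. Level $i$ has a kernel $T_i$ that is reversible with respect to $\pi_i$. Parallel tempering runs on $\cX^{L+1}$ and has stationary density $\Pi(\theta)=\prod_{i=0}^L\pi_i(\theta_i)$.

\paragraph{Basic notation.}
Put $n=L+1$ and $[m]=\{1,\dots,m\}$. For a vector $\theta$, we write $(i,j)\theta$ for the result of exchanging entries $i$ and $j$, and $\theta_{[i,z]}$ for the result of setting entry $i$ to $z$. Norms and variances of functions on $\cX^{L+1}$ are taken under $\Pi$, and $\dd\theta$ denotes the product of $n$ copies of $\lambda$.

\paragraph{Transition kernels.}
The update kernel $T$ holds with probability $\frac12$, and otherwise applies $T_i$ at a uniformly chosen level $i$. The swap kernel $Q$ holds with probability $\frac12$, and otherwise picks $i\in[L]$ uniformly and moves to $(i-1,i)\theta$ with probability $\min\{1,\Pi((i-1,i)\theta)/\Pi(\theta)\}$. Both kernels are reversible and lazy, so their spectra lie in $[0,1]$. Their Dirichlet forms are
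\begin{align}
\cE_T(f)&=\frac1{2n}\sum_{i=0}^L U_i(f),
& U_i(f)&=\frac12\iint\bigl(f(\theta)-f(\theta_{[i,z]})\bigr)^2\,T_i(\theta_i,\dd z)\,\Pi(\theta)\,\dd\theta,
\label{eq:T}\\
\cE_Q(f)&=\frac1{4L}\sum_{i=1}^L S_i(f),
& S_i(f)&=\int\bigl(f(\theta)-f((i-1,i)\theta)\bigr)^2\min\{\Pi(\theta),\Pi((i-1,i)\theta)\}\,\dd\theta .
\label{eq:Q}
\end{align}
We write $\cE=\cE_T+\cE_Q$. The parallel tempering kernel is $P_{pt}=QTQ$. This is the kernel of \cite[Section 2.2]{WSH}, to which the inequalities quoted in \cite{LS} refer.

\paragraph{Restriction and projection.}
Fix a measurable partition $A_1,\dots,A_m$ of $\cX$ such that $p_i(k):=\pi_i(A_k)>0$ for all $i$ and $k$. The restriction $T_i|_{A_k}$ is the chain on $A_k$ that follows $T_i$ but rejects moves out of $A_k$. It is reversible with respect to $\pi_i(\,\cdot\mid A_k)$. The projection $\overline T_i$ is the $p_i$-reversible chain on $[m]$ given by
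\[
\overline T_i(k,k')=\frac1{p_i(k)}\int_{A_k}T_i(z,A_{k'})\,\pi_i(z)\,\lambda(\dd z).
\]
The vector of \emph{labels} of $\theta$ is the $x=\proj(\theta)\in[m]^{L+1}$ with $\theta_i\in A_{x_i}$ for all $i$. Under $\Pi$, the labels are independent with laws $p_0,\dots,p_L$. We identify a function $g$ on $[m]^{L+1}$ with $g\circ\proj$.

\paragraph{Overlap and bottleneck ratio.}
The bound involves two quantities from \cite[Eqs.~(5) and (7)]{WSH}:\footnote{The domain $A_k$ of the integral is not printed in \cite{LS}. It is part of the definition in \cite{WSH}, and the swap estimate \cite[Eq.~(1)]{LS} relies on it.}
\[
\phi=\min_{|i-j|=1,\;k\in[m]}\frac{1}{p_i(k)}\int_{A_k}\min\{\pi_i,\pi_j\}\,\dd\lambda,
\qquad
B=\min_{k\in[m]}\prod_{i=1}^L\min\Bigl\{1,\frac{p_{i-1}(k)}{p_i(k)}\Bigr\}.
\]
Both are at most $1$. Writing $p_i(k)/p_j(k)$ as a telescoping product shows that
\begin{equation}\label{eq:B}
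p_j(k)\le p_i(k)/B\qquad\text{for all } i\le j\text{ and }k\in[m].
\end{equation}

\paragraph{Tool for bounding variances.}
We use the following classical inequality \cite{ES,Steele}.

\begin{theorem}[Efron--Stein]\label{thm:ES}
Let $Z=(Z_0,\dots,Z_L)$ have independent entries, and let $F=F(Z)$ be square integrable. Let $\Var_j$ denote variance over $Z_j$ alone, and let $Z_j'$ be a copy of $Z_j$ independent of $Z$. Then
\[
\Var(F)\le\sum_{j=0}^L\EE\,\Var_j(F)=\frac12\sum_{j=0}^L\EE\bigl(F(Z)-F(Z_{[j,Z_j']})\bigr)^2 .
\]
\end{theorem}

Indeed, if $\EE_j$ averages over $Z_j$, then $F-\EE F$ is the sum of the orthogonal martingale differences $\EE[F-\EE_jF\mid Z_0,\dots,Z_j]$. By Jensen's inequality, the $j$th has mean square at most $\EE\,\Var_j(F)$.

\section{Lower Bound on the Spectral Gap}
We prove the theorem of Lee and Shen in the following explicit form.

\begin{theorem}\label{thm:main}
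Let $r=\lceil\log_2(L+1)\rceil$. For every partition as above,
\[
\Gap(P_{pt})\ \ge\ \frac{\phi^2\,(B/5)^{r}}{144\,(L+1)^{3}}\;\Gap(\overline T_0)\,\min_{i,k}\Gap(T_i|_{A_k}).
\]
\end{theorem}

Since $5^r\le5(L+1)^{\log_25}$, the prefactor is at least
\[
\frac{\phi^2B^{\lceil\log_2(L+1)\rceil}}{720\,(L+1)^{3+\log_25}},
\qquad\text{compared with}\qquad
\frac{\phi^2B^{O(\log L)}}{O\bigl(m^3(L+1)^{3+\log_29}\bigr)}
\]
in \cite[Theorem 2]{LS}. That theorem is printed with $\overline T_1$ where \cite{WSH} has the hottest level $\overline T_0$. Remark~\ref{rem:one} covers the literal reading as well.

The proof in \cite{LS} compares two auxiliary chains through five lemmas on paths, which control the number of displaced samples, the weights of edges, the length and the congestion. It also imports three inequalities from \cite{WSH}, one of which rests on the decomposition theorem of Caracciolo, Pelissetto and Sokal (see \cite{MR}). Here Lemma~\ref{lem:triangle} replaces the analysis of paths, and nothing is imported. The factorization $(i,j)=(i,h)(h,j)(i,h)$ in its proof is the one in \cite[Algorithm 2]{LS}. Bounds on long exchanges in terms of adjacent ones are known in particle systems as moving particle lemmas; see \cite[Section 5]{Quastel}. The swap estimate in Lemma~\ref{lem:adjacent} is a form of \cite[Eq.~(6)]{WSH}. Splitting the variance within and between the cells of a partition is the idea behind decomposition theorems \cite{MR,JSTV}, and we carry it out directly.

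Write $\gamma_0=\Gap(\overline T_0)$ and $\gamma_*=\min_{i,k}\Gap(T_i|_{A_k})$. We may assume that $\phi$, $\gamma_0$ and $\gamma_*$ are positive.

We begin with a function $g:[m]^{L+1}\to\RR$ of the labels. Add a dummy entry $x_{-1}$, on which $g$ does not depend, and set $p_{-1}=p_0$, so that \eqref{eq:B} still holds. For $-1\le i<j\le L$, define
\[
D(i,j)=\EE\bigl(g(x)-g((i,j)x)\bigr)^2,
\]
where the entries of $x$ are independent, \emph{both $x_i$ and $x_j$ have law $p_j$}, and every other $x_\ell$ has law $p_\ell$. An exchange with the dummy level just resamples level $j$, so
\begin{equation}\label{eq:dummy}
D(-1,j)=2\,\EE\,\Var_j(g).
\end{equation}

\begin{lemma}\label{lem:triangle}
If $-1\le i<h<j\le L$, then $D(i,j)\le\dfrac5B\bigl(D(i,h)+D(h,j)\bigr)$.
\end{lemma}

\begin{proof}
Draw $x$ as in the definition of $D(i,j)$, and call its entries at levels $i,h,j$ respectively $a,b,c$. Thus $a,c\sim p_j$ and $b\sim p_h$. Showing only these three levels, exchange $a$ and $c$ in three steps:
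\[
(a,b,c)\ \xrightarrow{\ (i,h)\ }\ (b,a,c)\ \xrightarrow{\ (h,j)\ }\ (b,c,a)\ \xrightarrow{\ (i,h)\ }\ (c,b,a).
\]
Let $\Delta_1,\Delta_2,\Delta_3$ be the increments of $g$ along these steps.

The first step starts from the law $p_j\otimes p_h\otimes p_j$, while $D(i,h)$ uses $p_h\otimes p_h\otimes p_j$. The second starts from $p_h\otimes p_j\otimes p_j$, while $D(h,j)$ uses $p_i\otimes p_j\otimes p_j$. In each case only the first factor differs, so \eqref{eq:B} gives
\[
\EE\Delta_1^2\le D(i,h)/B,\qquad \EE\Delta_2^2\le D(h,j)/B .
\]
The third step, read backwards, is the first with $a$ and $c$ interchanged. Since $a$ and $c$ have the same law, $\EE\Delta_3^2=\EE\Delta_1^2$. By Cauchy--Schwarz,
\[
D(i,j)=\EE(\Delta_1+\Delta_2+\Delta_3)^2
\le(2+1+2)\,\EE\bigl(\tfrac12\Delta_1^2+\Delta_2^2+\tfrac12\Delta_3^2\bigr)
=5\bigl(\EE\Delta_1^2+\EE\Delta_2^2\bigr).\qedhere
\]
\end{proof}

For adjacent levels, $D$ is controlled by the moves of the chain.

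\begin{lemma}\label{lem:adjacent}
$\displaystyle\sum_{i=0}^L D(i-1,i)\le\frac{8n}{\phi^2\gamma_0}\,\cE(g)$.
\end{lemma}

\begin{proof}
Since $g$ depends only on the labels, $U_0(g)$ is the Dirichlet form of $\overline T_0$ in the variable $x_0$, averaged over the other labels. By \eqref{eq:dummy} and the definition of $\gamma_0$, we get $D(-1,0)\le2U_0(g)/\gamma_0$.

For $i\ge1$, let $\rho=\min\{\pi_{i-1},\pi_i\}$. Then
\[
\min\{\Pi(\theta),\Pi((i-1,i)\theta)\}\ \ge\ \rho(\theta_{i-1})\,\rho(\theta_i)\prod_{\ell\ne i-1,i}\pi_\ell(\theta_\ell).
\]
Since $\int_{A_k}\rho\,\dd\lambda\ge\phi\,p_i(k)$, the integral of the right side over the cell $\{\proj(\theta)=x\}$ is at least
\[
\phi^2\,p_i(x_{i-1})\,p_i(x_i)\prod_{\ell\ne i-1,i}p_\ell(x_\ell).
\]
This is $\phi^2$ times the probability of $(x_0,\dots,x_L)$ in the definition of $D(i-1,i)$. Hence $D(i-1,i)\le S_i(g)/\phi^2$.

By \eqref{eq:T} and \eqref{eq:Q}, the sum in the lemma is at most $4n\,\cE_T(g)/\gamma_0+4L\,\cE_Q(g)/\phi^2$. The claim follows because $\phi\le1$ and $\gamma_0\le2$.
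\end{proof}

The next two lemmas are routine. They let us pass from functions of the labels to all functions, and from $\cE$ to the kernel $P_{pt}$.

\begin{lemma}\label{lem:local}
If $f\in L_2(\Pi)$ and $g=\EE[f\mid\proj]$, then $\|f-g\|^2\le\dfrac{2n}{\gamma_*}\,\cE_T(f)$.
\end{lemma}

\begin{proof}
Given $\proj(\theta)=x$, the entries $\theta_i$ are independent with laws $\pi_i(\,\cdot\mid A_{x_i})$. Theorem~\ref{thm:ES} and the definition of $\gamma_*$ give
\[
\Var(f\mid x)\le\frac1{\gamma_*}\sum_{i=0}^L\EE\Bigl[\frac12\int_{A_{x_i}}\bigl(f(\theta)-f(\theta_{[i,z]})\bigr)^2\,T_i(\theta_i,\dd z)\Bigm| x\Bigr].
\]
Extend the integrals to $\cX$ and average over $x$. This gives $\|f-g\|^2\le\gamma_*^{-1}\sum_iU_i(f)$, and \eqref{eq:T} applies.
\end{proof}

\begin{lemma}\label{lem:QTQ}
For every $f\in L_2(\Pi)$, we have $\cE(f)\le3\,\cE_{P_{pt}}(f)$.
\end{lemma}

\begin{proof}
As the spectra lie in $[0,1]$, we have $Q^2\preceq Q$, $(I-Q)^2\preceq I-Q$ and $I-T\preceq I$. Therefore
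\begin{align*}
\cE_{P_{pt}}(f)&=\cE_T(Qf)+\langle f,(I-Q^2)f\rangle\ \ge\ \cE_T(Qf)+\cE_Q(f),\\
\cE_T(f)&\le2\cE_T(Qf)+2\|f-Qf\|^2\ \le\ 2\cE_T(Qf)+2\cE_Q(f).
\end{align*}
So $\cE_Q(f)\le\cE_{P_{pt}}(f)$ and $\cE_T(f)\le2\cE_{P_{pt}}(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f\in L_2(\Pi)$, and define $D$ using $g=\EE[f\mid\proj]$. For every integer $t\ge0$,
\[
D(i,j)\le(5/B)^t\sum_{\ell=i+1}^jD(\ell-1,\ell)\qquad\text{whenever }1\le j-i\le2^t .
\]
This is clear if $j-i=1$. Otherwise it follows by induction on $t$ from Lemma~\ref{lem:triangle} with $h=\lfloor(i+j)/2\rfloor$. Take $i=-1$ and $t=r$. Then Theorem~\ref{thm:ES}, \eqref{eq:dummy} and Lemma~\ref{lem:adjacent} give
\[
\Var(g)\le\frac12\sum_{j=0}^LD(-1,j)\le K\,\cE(g),
\qquad\text{where } K=\frac{4n^2(5/B)^r}{\phi^2\gamma_0}\ge1 .
\]
Since the spectra of $T$ and $Q$ lie in $[0,1]$, we also have
\[
\cE(g)\le2\cE(f)+2\cE(f-g)\le2\cE(f)+4\|f-g\|^2 .
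\]
Combining these bounds with Lemma~\ref{lem:local} and $\gamma_*\le2\le n$, and then with Lemma~\ref{lem:QTQ}, we obtain
\[
\Var(f)=\Var(g)+\|f-g\|^2\le2K\,\cE(f)+5K\,\|f-g\|^2
\le\frac{12Kn}{\gamma_*}\,\cE(f)\le\frac{36Kn}{\gamma_*}\,\cE_{P_{pt}}(f).
\]
Thus $\Gap(P_{pt})\ge\gamma_*/(36Kn)$, which is the stated bound.
\end{proof}

\begin{remark}\label{rem:one}
Theorem~\ref{thm:main} also holds with $\gamma_1=\Gap(\overline T_1)$ in place of $\gamma_0$ and $864$ in place of $144$. Only the estimate of $D(-1,0)$ changes. Assume $\gamma_1>0$. Take independent $a,b\sim p_0$ and $c\sim p_1$, and move the entries at levels $0$ and $1$ along
\[
(b,c)\to(b,a)\to(a,b)\to(a,c).
\]
With $\rho=\min\{\pi_0,\pi_1\}$, we have $p_1(k)\ge\int_{A_k}\rho\,\dd\lambda\ge\phi\,p_0(k)$. So the first and last increments of $g$ each have mean square at most $D(-1,1)/\phi\le2U_1(g)/(\phi\gamma_1)$. The middle one has mean square at most $S_1(g)/\phi^2$, by the proof of Lemma~\ref{lem:adjacent} with $p_0$ in place of $p_1$. Cauchy--Schwarz, as in Lemma~\ref{lem:triangle}, gives
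\[
D(-1,0)\le5\Bigl(\frac{2U_1(g)}{\phi\gamma_1}+\frac{S_1(g)}{\phi^2}\Bigr)\le\frac{40n}{\phi^2\gamma_1}\,\cE(g).
\]
Hence Lemma~\ref{lem:adjacent} holds with the constant $48n/(\phi^2\gamma_1)$, and the rest of the proof is the same.
\end{remark}

\section{Conclusion and Future Directions}
The factor $B^{O(\log L)}$ in the Lee--Shen bound comes from changing the law of one label in each round of halving. Organizing the proof this way removes the path counting, and with it the factor $m^3$. We have not revisited the complementary upper bound in \cite[Section 4]{LS}, which indicates that an exponent of order $\log L$ is needed in general. It would be interesting to know whether $\log_2L$ is asymptotically the best exponent of $B$, and how far the power $3+\log_25$ of $L+1$ can be lowered while keeping that exponent.

\end{document}
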